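\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title[Importance Sampling for Interval Restrictions]{Deterministic Importance Sampling for Permutations with Arbitrary Interval Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Permutations in which each $\pi(i)$ must lie in a prescribed interval are the perfect matchings of a convex bipartite graph. They arise in tests for doubly truncated data, and counting them is \#P-complete. This paper gives a deterministic algorithm that counts them with relative error $\eps$ in time $\exp(O(\log^5(n/\eps)))$, with no assumption on the lengths or the arrangement of the intervals. An almost-perfect sequential importance sampler for every convex graph follows. The proof shows that independent coin tosses split any such graph into two smaller ones with polynomially bounded importance weights, and that a pseudorandom generator can supply the tosses.
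\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
\noindent A sequential importance sampler builds a perfect matching one edge at a time and corrects for its bias with a weight. Small errors in the sampling probabilities multiply along the way, so the natural samplers often need exponentially many samples. For permutations satisfying $-s\le\pi(i)-i\le t$, Tsao~\cite{tsao} removed this loss by computing ``almost-perfect'' probabilities from a Markov chain on $\binom{s+t}{t}$ states. That paper closes by asking what can be done for larger classes of graphs, where no such small chain is available.

The class that the statistical application calls for is that of arbitrary interval restrictions~\cite{ep99,dgh01}. This paper shows that, for the whole class, the number of matchings and almost-perfect sampling probabilities can be approximated deterministically in quasi-polynomial time.

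The rest of this section fixes notation. Section~\ref{sec:related} describes earlier work and Section~\ref{sec:results} states the theorems. Sections~\ref{sec:cut}, \ref{sec:weights} and~\ref{sec:algorithm} prove them.

\subsection{Bipartite matchings}
The two vertex classes of a bipartite graph $G$ will be called \emph{rows} and \emph{columns}. The columns are $[n]=\{1,\ldots,n\}$, and $N_i\subseteq[n]$ is the neighborhood of row $i$. When there are $n$ rows, a perfect matching is a permutation $\pi$ with $\pi(i)\in N_i$ for all $i$. The set of these is denoted by $\mc M(G)$.

\subsection{Restricted permutations}
The graph is \emph{convex} if every $N_i$ is an interval. It is \emph{monotone} if, in addition, both endpoints of $N_i$ are nondecreasing in $i$. The type-$(s,t)$ graphs of~\cite{tsao} are monotone. A general convex graph may have intervals of all lengths, nested to any depth.

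The recursion below needs a slightly larger family of problems. An \emph{instance} consists of $n$ ordered columns with weights $z_j>0$, together with at most $n$ rows whose neighborhoods are intervals. Its \emph{partition function} is
\[Z=\sum_\pi\ \prod_{j\text{ not used by }\pi}z_j,\]
where $\pi$ runs over the injections from rows to columns with $\pi(i)\in N_i$. With $n$ rows, $Z=|\mc M(G)|$. Neighborhoods remain intervals when columns are deleted.

\subsection{Importance sampling}
Let $\nu$ be a target distribution on a finite set and $\mu$ a proposal distribution. The \emph{importance weight} is $\rho=d\nu/d\mu$, and its size under $\nu$ governs the number of samples required~\cite{cd18}. For the uniform distribution $\nu$ on $\mc M(G)$, the proposals in~\cite{dk21,tsao} have the following form.
\begin{algorithm}\label{alg:sis}
For $i=1,\ldots,n$, choose $\pi(i)$ among the unused columns of $N_i$, with probabilities that may depend on $\pi(1),\ldots,\pi(i-1)$. Output $\pi$ and the product $\mu(\pi)$ of the probabilities used.
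\end{algorithm}
If $\mu$ has support $\mc M(G)$, then $1/\mu(\pi)$ is an unbiased estimate of $|\mc M(G)|$. The sampler is \emph{almost-perfect} if $\log\rho$ is bounded independently of $n$.

\section{Related Work}\label{sec:related}
\noindent Suppose that the $i$th of $n$ responses can be observed only when it falls in a known window. A permutation test of independence must then be calibrated on $\mc M(G)$ for a convex graph $G$ \cite{ep99}. Diaconis, Graham and Holmes~\cite{dgh01} proposed the switch chain for this purpose. Dyer, Jerrum and M\"uller~\cite{djm17} proved that it mixes rapidly on monotone graphs. It can take exponential time on convex graphs, by examples of Matthews and Blumberg described in~\cite{djm17}. Dynamic programming counts $\mc M(G)$ exactly in time $O(r^{2r}n)$ when all intervals have length at most $r$ \cite{djm17}. Without a bound on the lengths, Liu and Meng~\cite{lm26} showed that exact counting is \#P-complete, even on monotone graphs.

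Randomized polynomial-time approximation is possible for every bipartite graph~\cite{jsv04,cgvy26}. Much less is known without randomness. For general graphs, recent polynomial-time algorithms achieve the factors $(1+\eps)^n$ \cite{dj26} and $\exp(O(n(\log\log n)^2/\log n))$ \cite{klm26}. Arbitrarily small relative error is available for dense inputs, in quasi-polynomial time by Barvinok~\cite{bar17} and in polynomial time by Yi~\cite{yi26}. The latter result requires all degrees to exceed $n/2$ by a fixed fraction of $n$. None of these deterministic results gives even a constant-factor approximation on all convex graphs in quasi-polynomial time.

Almost-perfect sequential samplers were found for several narrow bands by Diaconis and Kolesnik~\cite{dk21}, and for each fixed $(s,t)$ in~\cite{tsao}. Alimohammadi, Diaconis, Roghani and Saberi~\cite{adrs23} proved that the Sinkhorn-scaled proposal of Beichl and Sullivan~\cite{bs99} needs polynomially many samples on dense graphs. They also point out that it needs exponentially many on the type-$(1,1)$ graph.

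The proof below borrows several tools. The lower bound on $Z$ is a variant of Gurvits's capacity argument~\cite{gur08}. Ratios of near-perfect to perfect matchings, and path-swapping inequalities between them, are used as in~\cite{jsv04,bsvv08}. The product formula for nested neighborhoods is classical; see~\cite{dgh01}. The pseudorandom generator is that of Gopalan, Kane and Meka~\cite{gkm18}.

\section{Results}\label{sec:results}
\noindent Three results are proved. The first says that an instance can be divided in two by importance sampling from a product distribution.

A \emph{cut} is a pair of intervals $I\subseteq I'\subseteq[n]$ with $n/8\le|I|\le n/2$. A row is \emph{crossing} if it meets both $I$ and $I^c$. A crossing row is \emph{free} if $N_i\subseteq I'$, and $V$ denotes the set of free rows. Every other crossing row is \emph{shortened} to $N_i\setminus I$. Let $Z^*\le Z$ be the partition function after shortening.

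The neighborhood of a free row is divided into \emph{pieces} $N_{i,o}$, $1\le o\le4$:
\begin{itemize}
\item $N_{i,1}$ and $N_{i,2}$ are the parts of $N_i$ to the left and to the right of $I$.
\item If $N_{i,1}\ne\emptyset$, then $N_{i,3}=N_i\cap I$ and $N_{i,4}=\emptyset$. Otherwise $N_{i,4}=N_i\cap I$ and $N_{i,3}=\emptyset$.
\end{itemize}
For each fixed $o$, the sets $N_{i,o}$ are totally ordered by inclusion. An \emph{assignment} $\sigma$ selects a nonempty piece $N_{i,\sigma_i}$ for each $i\in V$. Let $Z(\sigma)$ be the partition function after shortening and after restricting each free row to its piece. Then $Z^*=\sum_\sigma Z(\sigma)$. Each $Z(\sigma)$ is the product of the partition functions of two instances, one on $I$ and one on $I^c$, and both have at most $7n/8$ columns.

\begin{theorem}\label{thm:cut}
Let $n\ge4$, $0<\eps<1$ and $Z>0$. There are a cut with $Z^*\ge(1-\eps/4)Z$ and a product distribution $\mu$ on its assignments such that, for an absolute constant $C$,
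\[\frac{Z(\sigma)}{Z^*}\le Cn^{29}\eps^{-4}\,\mu(\sigma)\qquad\text{for every }\sigma.\]
\end{theorem}

\begin{example}
Let $G$ be complete with $n$ even, let $I$ be the left half of the columns, and let $I'=[n]$. If every row chooses its side by a fair coin, the largest importance weight is $2^n/\binom{n}{n/2}\sim\sqrt{\pi n/2}$.
\end{example}

The average over $\mu$ can be replaced by an average over a short explicit list of assignments. Doing so recursively gives the main theorem.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given $0<\eps<1$ and an instance with $n\ge2$ columns and integer weights of at most $b$ bits, returns a number $\hat Z$ with
\[(1-\eps)Z\le\hat Z\le Z\]
in time $\exp(O(\log^5(nb/\eps)))$. In particular, for every convex graph $G$, the number $|\mc M(G)|$ can be computed with relative error $\eps$ in deterministic time $\exp(O(\log^5(n/\eps)))$.
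\end{theorem}

\subsection{Almost-perfect sampling probabilities}
The third result follows by self-reducibility.
\begin{corollary}
For every convex graph with a perfect matching and every $0<\eps<1$, there are sampling probabilities for Algorithm~\ref{alg:sis} such that $|\log\rho(\pi)|\le\eps$ for all $\pi\in\mc M(G)$. At each step they can be computed in deterministic time $\exp(O(\log^5(n/\eps)))$.
\end{corollary}
\begin{proof}
At step $i$, for each unused $j\in N_i$, estimate the number of completions with $\pi(i)=j$ by Theorem~\ref{thm:main}, with error $\eps/(2n)$. Choose $j$ with probability proportional to its estimate. Each probability is within a factor $(1-\eps/(2n))^{\pm1}$ of the conditional probability under $\nu$, and $(1-\eps/(2n))^{-n}\le e^\eps$.
\end{proof}

Section~\ref{sec:cut} finds the cut and bounds $Z$ from below. Section~\ref{sec:weights} bounds $Z(\sigma)$ from above and constructs the list of assignments. Section~\ref{sec:algorithm} gives the recursion, and Section~\ref{sec:future} discusses what remains open. Four auxiliary lemmas are proved in Section~\ref{sec:appendix}. Throughout,
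\[n\ge4,\qquad \ell=\log(n/\eps),\qquad \Lambda=32n^5/\eps,\qquad \eta=\eps/(120n),\]
and all implied constants are absolute.

\section{Choosing a cut}\label{sec:cut}
\noindent A real polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. The following standard facts will be used; see~\cite{wag11} for the first two and~\cite{gul97} for the third.
\begin{itemize}
\item The stable polynomials, together with $0$, are closed under derivatives in nonnegative directions, under the operators $\delta+\partial_i$ with $\delta>0$, under setting a variable to a real value, and under substituting nonzero linear forms with nonnegative coefficients. Hence they are closed under taking the coefficient of a power of one variable.
\item A stable polynomial in one variable has only real roots. If its coefficients are nonnegative, they form a log-concave sequence without internal zeros.
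\item A homogeneous stable polynomial with nonnegative coefficients is log-concave on the positive orthant.
\end{itemize}

Fix a cut and put $m=|V|$. After shortening, delete the free rows, and let $Q$ be the partition function of the remaining rows, regarded as a polynomial in the column weights. It is the product of a factor for $I$ and a factor for $I^c$. With no rows the partition function is $z_1\cdots z_n$, and adding a row with neighborhood $N$ applies the operator $\sum_{j\in N}\partial_j$. So $Q$ is homogeneous, and it is stable or zero. For $x\in(0,\infty)^V$ define
\begin{equation}\label{eq:W}
y_j(x)=\sum_{i\in V:\,j\in N_i}x_i,\qquad W(x)=e^{-m}\,\frac{Q(z+y(x))}{\prod_{i\in V}x_i}.
\end{equation}
Call $x$ \emph{balanced} if $x_i\le\Lambda x_k$ for all $i,k\in V$.

\begin{proposition}\label{prop:good}
Suppose $Z>0$. There are a cut and a vector $x$ such that
\[Z^*\ge(1-\eps/4)Z,\qquad W(x)\le e(n+1)Z,\qquad x_i\le\tfrac12\Lambda x_k\quad(i,k\in V).\]
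If the weights are integers of at most $b$ bits, then also $|\log x_i|=O(n(b+\ell))$.
\end{proposition}

Gurvits's inequality would provide a vector with $W(x)$ small, but would not make it balanced. The next two lemmas supply that control. In the first, $Z(\mc C,\mc A)$ is the partition function whose rows have the neighborhoods listed in $\mc C$ and $\mc A$.

\begin{lemma}\label{lem:exchange}
Let $\mc C,\mc A,\mc B$ be lists of sets of columns with $|\mc A|=|\mc B|$, and let $A\in\mc A$. Then
\[Z(\mc C,\mc A)\,Z(\mc C,\mc B)\le\sum_{B\in\mc B}Z(\mc C,\mc A-A+B)\,Z(\mc C,\mc B-B+A).\]
\end{lemma}

\begin{lemma}\label{lem:box}
Let $P$ be a stable polynomial in $m$ variables with nonnegative coefficients, and let $0<\delta\le1$. There is $x\in[\delta,1/\delta]^m$ with
\[\frac{P(x)}{x_1\cdots x_m}\le e^m\Big(\prod_{i=1}^m(\delta+\partial_i)P\Big)(\delta,\ldots,\delta).\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:good}]
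\emph{Step 1: levels.} Let $w(i,j)Z$ be the partition function of the original instance with $N_i$ replaced by $\{j\}$. For $j\in N_i$, the number $w(i,j)$ is the fraction of $Z$ contributed by injections with $\pi(i)=j$. For all rows $i,k$ and all columns $j$,
\begin{equation}\label{eq:triangle}
w(k,j')\,w(i,j)\le2w(k,j)\qquad\text{whenever }j'\in N_i.
\end{equation}
If $k=i$, this holds because $w(i,j')\le1$. Otherwise, write $[A,B]$ for the partition function with the rows $i,k$ replaced by $A,B$. Lemma~\ref{lem:exchange} gives
\[[\{j'\},N_i]\,[\{j\},N_k]\le[\{j\},N_i]\,[\{j'\},N_k]+[N_k,N_i]\,[\{j\},\{j'\}].\]
The left side is $Z^2w(k,j')w(i,j)$. Since $j'\in N_i$, each term on the right is at most $Z^2w(k,j)$. This proves~\eqref{eq:triangle}.

Define the \emph{level} of column $j$ to be $L_j=\max(1,\max_kw(k,j))$. By~\eqref{eq:triangle},
\begin{equation}\label{eq:level}
w(i,j)\le2L_j/L_{j'}\qquad\text{whenever }j'\in N_i.
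\end{equation}

\emph{Step 2: the cut.} Start with $I=[n]$. While $|I|>n/2$, remove from $I$ a column of largest level and keep the longer of the two remaining intervals. At the end, $|I|\ge n/4-1/2\ge n/8$. Let $L$ be the level of the last column removed. Columns in $I$ have level at most $L$, and columns adjacent to $I$ have level at least $L$. Put $\Theta=8n^2/\eps$, and let $I'$ be the largest interval containing $I$ on which all levels are at most $\Theta L$.

A shortened row $i$ originally contains a column of level greater than $\Theta L$. By~\eqref{eq:level}, $w(i,j)\le2/\Theta$ for $j\in I$. Shortening therefore removes at most a fraction $2n^2/\Theta=\eps/4$ of $Z$. If $V$ is empty, then $W=Z^*$ and the proof is finished, so assume $m\ge1$.

A free row contains a column adjacent to $I$ and lies inside $I'$. By~\eqref{eq:level}, for $i,k\in V$, replacing $N_i$ by $N_k$ multiplies $Z$ by
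\[\sum_{j\in N_k}w(i,j)\le 2n\Theta=:M.\]
More generally, replacing $d$ free rows by copies of any $d$ free rows, with repetitions allowed, gives a partition function of at most $d!\,M^dZ$. This follows by induction from Lemma~\ref{lem:exchange}, with $\mc A$ the rows removed and $\mc B$ the rows inserted. The bound persists after shortening.

\emph{Step 3: the vector $x$.} Let $P(x)$ be the homogeneous part of degree $m$ of $Q(z+y(x))$. It is the coefficient of a power of $s$ in $Q(sz+y(x))$, and it is nonzero because $Z^*>0$. Hence it is stable. The constant $\partial_{i_1}\cdots\partial_{i_m}P$ is the partition function, after shortening, with the free rows replaced by $N_{i_1},\ldots,N_{i_m}$.

Take $\delta^{-2}=n^2M=\Lambda/2$. For $D\subseteq V$ with $|D|=d$, the polynomial $P_D=\prod_{i\in V\setminus D}\partial_i\,P$ is homogeneous of degree $d$. By Step~2,
\[P_D(\delta,\ldots,\delta)=\frac{\delta^d}{d!}\sum_{i_1,\ldots,i_d\in V}\partial_{i_1}\cdots\partial_{i_d}P_D\le(\delta mM)^dZ.\]
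Lemma~\ref{lem:box} now gives $x\in[\delta,1/\delta]^V$ with
\[e^{-m}\frac{P(x)}{\prod_ix_i}\le\sum_{D\subseteq V}\delta^{|D|}P_D(\delta,\ldots,\delta)\le(1+\delta^2mM)^mZ\le eZ.\]
Write $Q(z+y(sx))=\sum_{d\le n}q_ds^d$. This polynomial has real roots, $q_0>0$, and $q_m=P(x)>0$. By log-concavity, the term $q_ms^m$ is a largest term when $s=q_{m-1}/q_m$. For this $s$, it follows that $W(sx)\le e(n+1)Z$, so $sx$ is the required vector.

Finally, $q_{m-1}$ and $q_m$ are nonempty sums of $n^{O(n)}$ products of at most $n$ of the numbers $z_j$ and $x_i$. Therefore $|\log s|=O(n(b+\ell))$.
\end{proof}

\section{Analysis of the importance weights}\label{sec:weights}
\noindent In this section the cut is any cut with $Z^*>0$, and $x$ is any balanced vector. This generality matters because the algorithm will not know which cut is the good one.

\subsection{The proposal}
Put
\[v_j=(\partial_j\log Q)(z+y(x)),\qquad v(N)=\sum_{j\in N}v_j,\qquad a_i=x_i\,v(N_i)\quad(i\in V).\]
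Since $Z^*>0$, every $a_i$ is positive. By Euler's identity, $\sum_ia_i=\sum_jv_jy_j(x)\le\deg Q\le n$.

A product distribution $\mu(\sigma)=\prod_i\mu_i(\sigma_i)$ on assignments is \emph{admissible} if, for every nonempty piece, $\mu_i(o)$ is a positive multiple of $1/(6n)$ and
\begin{equation}\label{eq:admissible}
\mu_i(o)\ge\Big(1-\frac1n\Big)\frac{v(N_{i,o})}{v(N_i)}.
\end{equation}
Such a distribution can be built from estimates $(1-\frac1{2n})v_j\le\hat v_j\le v_j$. Give each nonempty piece the mass
\[\frac1{6n}\Big(1+\Big\lfloor(6n-3)\frac{\hat v(N_{i,o})}{\hat v(N_i)}\Big\rfloor\Big).\]
A row has at most three nonempty pieces, so these masses sum to at most $1$, and the remainder may be added to any of them.

Fix an admissible $\mu$. The object of study is the normalized weight
\[h(\sigma)=\frac{Z(\sigma)}{W(x)\,\mu(\sigma)},\qquad\text{which satisfies}\qquad W(x)\,\E_\mu h=Z^*.\]

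\subsection{A mixture representation}
For a \emph{labeled column} $c=(j,o)$, let
\[U_c=\sum_{i\in V:\,j\in N_{i,o}}x_i,\qquad t_c=v_jU_c.\]
Only labeled columns with $U_c>0$ are considered, and $N_{i,o}$ is identified with $\{(j,o):j\in N_{i,o}\}$.

Generate a random set $T$ of labeled columns as follows. Choose an injection of the rows outside $V$ with probability proportional to its term in $Q(z+y(x))$. Then, independently for each unused column $j$, give it the label $o$ with probability $U_{(j,o)}/(z_j+y_j(x))$, and no label with the remaining probability. Let $T$ consist of the columns that received labels, and let $T_o$ be its part with label $o$.

For a vector $r\ge0$, the expectation of $\prod_{c\in T}r_c$ is $Q(z+y')/Q(z+y(x))$, where $y'_j=\sum_oU_{(j,o)}r_{(j,o)}$. Since $\log Q$ lies below its tangent plane,
\begin{equation}\label{eq:tangent}
\E_T\prod_{c\in T}r_c\le\exp\ip{t}{r-1}.
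\end{equation}

Let $S_o=\{i:\sigma_i=o\}$, and let $F_o$ be the number of bijections from $S_o$ to $T_o$ that send each $i$ into $N_{i,o}$. Sorting the terms of $Z(\sigma)$ according to the columns used by each $S_o$ gives
\begin{equation}\label{eq:mixture}
h(\sigma)=\E_TH(T,\sigma),\qquad H(T,\sigma)=e^m\prod_{i\in V}\frac{x_i}{\mu_i(\sigma_i)}\prod_{c\in T}\frac1{U_c}\prod_{o=1}^4F_o.
\end{equation}
Each $F_o$ counts the perfect matchings of a graph with nested neighborhoods. The next lemma rewrites the product formula for this number in terms of
\[\psi(u)=\max(u,0)\,e^{1-u}\in[0,1].\]

\begin{lemma}\label{lem:chain}
Consider $s\ge1$ rows with neighborhoods $A_1\subseteq\cdots\subseteq A_s$ in a set of $s$ columns. Let $F$ be the number of perfect matchings and let $d_i=|A_i|-i+1$. For any positive numbers $p_1,\ldots,p_s$,
\[e^sF\prod_{i=1}^sp_i=\kappa\,\I\{d_s=1\}\prod_{i<s}\psi(\lambda_id_i)\prod_j\Big(\sum_{i:\,j\in A_i}p_i\Big),\]
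where $\kappa$ and the $\lambda_i$ are positive numbers depending only on $p$, and $\kappa\le es\max_ip_i/\min_ip_i$.
\end{lemma}

For each nonempty piece define a vector $\xi_{i,o}$ on the labeled columns, and for each assignment a vector $r=r(\sigma)$, by
\[\xi_{i,o}(c)=\frac{x_i\,\I\{c\in N_{i,o}\}}{\mu_i(o)\,U_c},\qquad r=\sum_{i\in V}\xi_{i,\sigma_i}.\]
Then $\E_\mu r_c=1$ for every $c$. By~\eqref{eq:admissible},
\begin{equation}\label{eq:linear}
\ip{t}{\xi_{i,o}}\le\frac{n}{n-1}\,a_i,\qquad \ip t1=\sum_ia_i\le n,\qquad\text{and hence}\qquad\ip{t}{r-1}\le2.
\end{equation}

\begin{proposition}\label{prop:bounded}
Let $K=(12en^2\Lambda)^4$ and $J=\{i\in V:a_i>4\}$. For all $T$ and $\sigma$,
\[H(T,\sigma)\le K\prod_{c\in T}r_c,\qquad h(\sigma)\le K\exp\Big(2-\frac14\sum_{i\in J}a_i\Big).\]
\end{proposition}
\begin{proof}
If $|S_o|\ne|T_o|$ for some $o$, then $H=0$. Otherwise apply Lemma~\ref{lem:chain} to each nonempty $S_o$, with $p_i=x_i/\mu_i(\sigma_i)$. The sum of the $p_i$ at column $c$ is $U_cr_c$, and the $p_i$ differ by a factor of at most $6n\Lambda$. This gives the first bound.

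Now repeat the argument with $p_i$ halved for $i\in J$. The result is $H\le2^{|J|}K\prod_{c\in T}\tilde r_c$, where $\tilde r=r-\frac12\sum_{i\in J}\xi_{i,\sigma_i}$. By~\eqref{eq:linear}, $\ip t{\tilde r-1}\le2-\frac12\sum_{i\in J}a_i$. The second bound follows from~\eqref{eq:tangent}, because $2\le e^{a_i/4}$ for $i\in J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cut}]
Take the cut and the vector of Proposition~\ref{prop:good}, and any admissible $\mu$. Then
\[\frac{Z(\sigma)}{Z^*\mu(\sigma)}=\frac{W(x)}{Z^*}\,h(\sigma)=O(nK)=O(n^{29}\eps^{-4}).\qedhere\]
\end{proof}

\subsection{A deterministic sample}
For a list $\Omega$ of assignments, $\E_\Omega$ denotes the average over the list.

\begin{proposition}\label{prop:list}
From $\mu$, $n$ and $\eps$ alone, one can construct in deterministic time $\exp(O(\ell^3\log^2\ell))$ a list $\Omega$ such that $|\E_\Omega h-\E_\mu h|\le\eta$.
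\end{proposition}

A \emph{shape} is a function $\prod_if_i(\sigma_i)$ in which each $f_i$ takes values in the complex unit disc.

\begin{theorem}[\cite{gkm18}, Theorem 1.1]\label{thm:gkm}
For all $q,m$ and $\tau>0$ there is an explicit generator with values in $[q]^m$ and seed length $O(\log(qm/\tau)(\log\log(qm/\tau))^2)$, under which the mean of every shape on $[q]^m$ is within $\tau$ of its mean under the uniform distribution.
\end{theorem}

For a function $f$ on assignments, let $\|f\|_*$ be the least value of $\sum_k|c_k|$ over all representations $f=\sum_kc_kf_k$ by shapes $f_k$. This is a norm on a finite-dimensional space, and $\|fg\|_*\le\|f\|_*\|g\|_*$.

Call a real function $u(\sigma)=u_0+\sum_iu_i(\sigma_i)$ \emph{additive}. For real $\omega$, the function $e^{\mathrm i\omega u}$ is then a shape. Consequently, if $\varphi$ is the Fourier transform of a complex measure, $\|\varphi(u)\|_*$ is at most the total variation of that measure. In particular, $\|\I\{u=0\}\|_*\le1$ when $u$ takes integer values.

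\begin{lemma}\label{lem:psi}
Let $u_1,\ldots,u_k$ be additive functions, with $k\le n$. For every integer $d\ge1$ there is a function $f$ with $\|f\|_*\le(3n+1)^d$ and $|f-\prod_l\psi(u_l)|\le7(7/8)^d$ everywhere.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:list}]
The case $m=0$ is trivial. Each $\mu_i$ is the image of the uniform distribution on $[6n]$. Apply Theorem~\ref{thm:gkm} with $q=6n$ and $\tau=\exp(-C_0\ell^3)$, and let $\Omega$ contain one assignment for each seed. Then
\begin{equation}\label{eq:fool}
|\E_\Omega f-\E_\mu f|\le\tau\|f\|_*\qquad\text{for every }f.
\end{equation}
The constant $C_0$ will be chosen last. Note that $\log K$ and $\log(1/\eta)$ are $O(\ell)$.

If $\sum_{i\in J}a_i\ge4\log(e^2K/\eta)$, then $0\le h\le\eta$ by Proposition~\ref{prop:bounded}, and there is nothing to prove. So assume $\sum_{i\in J}a_i=O(\ell)$.

\emph{Step 1: typical assignments.} Fix $o$, list the nonempty pieces $N_{i,o}$ in increasing order, and let $X_i$ be the sum of the $x_k$ over row $i$ and the rows after it. Then $U_c\ge X_i$ for $c\in N_{i,o}$. For all but the last row, $x_i/X_i\le\log(X_i/(X_i-x_i))$, and these logarithms telescope. Therefore
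\begin{equation}\label{eq:harmonic}
\sum_{i,o}\mu_i(o)\max_c\xi_{i,o}(c)\le4\big(1+\log(n\Lambda)\big)=O(\ell).
\end{equation}
Call the piece $N_{i,o}$ \emph{heavy} if $i\in J$ or $\max_c\xi_{i,o}(c)>1$, and \emph{light} otherwise. Let $\beta(\sigma)$ be the number of heavy pieces selected by $\sigma$. Write $r=r'+r''$, where $r'$ comes from the light pieces and $r''$ from the heavy ones. By~\eqref{eq:harmonic} and~\eqref{eq:linear},
\begin{equation}\label{eq:heavy}
\E_\mu\beta=O(\ell),\qquad\ip t{r''}\le8\beta+O(\ell).
\end{equation}
Let $\|u\|_t^2=\sum_ct_cu_c^2$. The vector $1-\E_\mu r'=\E_\mu r''$ has entries in $[0,1]$, so~\eqref{eq:heavy} gives $\|1-\E_\mu r'\|_t^2=O(\ell)$. For a light piece,~\eqref{eq:linear} gives $\|\xi_{i,o}\|_t^2\le8\max_c\xi_{i,o}(c)\le8$.

Let $Y$ be one of $\beta$, a coordinate $r'_c$, or the vector $r'$ with the norm $\|\cdot\|_t$, centered at its mean under $\mu$. In each case $Y=\sum_iY_i(\sigma_i)$, where under $\mu$ the terms are independent and centered, $\|Y_i\|=O(1)$, and $\sum_i\E_\mu\|Y_i\|^2=O(\ell)$. Rosenthal's inequality in Hilbert space~\cite[Theorem~4.1]{pin94} states that, for $k\ge2$,
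\[\big(\E_\mu\|Y\|^k\big)^{1/k}=O\bigg(k\max_i\sup\|Y_i\|+\Big(k\sum_i\E_\mu\|Y_i\|^2\Big)^{1/2}\bigg).\]
Take $k=O(\ell)$ to be an even integer with $(4n+2)e^{-k}\le\eta/(10e^2K)$. The function $\|Y\|^2=\sum_{i,i'}\ip{Y_i}{Y_{i'}}$ has $*$-norm $O(n^2)$, so $\|Y\|^k$ has $*$-norm $e^{O(\ell^2)}$. By~\eqref{eq:fool}, for large $C_0$, the $k$th moment of $\|Y\|$ is $(O(\ell))^k$ under both $\mu$ and $\Omega$.

Apply Markov's inequality to each of the at most $4n+2$ choices of $Y$. This gives a constant $C_1\ge1$ such that, under both distributions,
\begin{equation}\label{eq:typical}
\beta\le C_1\ell,\qquad\max_cr'_c\le C_1\ell,\qquad\|r'-1\|_t\le C_1\ell
\end{equation}
with probability at least $1-\eta/(10e^2K)$. An assignment satisfying~\eqref{eq:typical} is called \emph{typical}.

\emph{Step 2: a second formula for $H$.} Fix $T$, and apply Lemma~\ref{lem:chain} with rows and columns interchanged, giving $c\in T_o$ the weight $1/U_c$. The columns of $T_o$ are ordered by their nested neighborhoods $\{i\in V:c\in N_{i,o}\}$. This order does not depend on $\sigma$. Hence the constants $\kappa$ and $\lambda_c$ do not depend on $\sigma$, and each $d_c$ is an integer-valued additive function of $\sigma$. The result is
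\begin{equation}\label{eq:second}
H(T,\sigma)=\kappa_T\,\chi_T(\sigma)\,\Pi_T(\sigma)\prod_c\psi(\lambda_cd_c(\sigma)),
\end{equation}
where the product runs over $T$ with the last element of each $T_o$ omitted, and
\[\Pi_T(\sigma)=\prod_{i\in V}\zeta_i,\qquad\zeta_i=\sum_{c\in T}\xi_{i,\sigma_i}(c).\]
Here $\chi_T$ is the indicator that, for every $o$, $|S_o|=|T_o|$ and the last element $c$ of $T_o$, if there is one, has $d_c=1$. Thus $\|\chi_T\|_*\le1$. The $U_c$ differ by a factor of at most $n\Lambda$, so $\kappa_T\le K$.

\emph{Step 3: truncation.} The factor $\Pi_T$ can be exponentially large. The claim of this step is that its large values contribute little when $\sigma$ is typical.

Fix a typical $\sigma$. Put $g=r'-1$ and $\theta=1/(C_1\ell)$, so that $|\theta g_c|\le1$ and $\theta r'_c\le1$. When $H\ne0$, the set $T$ has $m$ elements. Use $\zeta_i\le6n^2$ for the heavy pieces and $\zeta_i\le e^{\zeta_i-1}$ for the light ones to get
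\[\Pi_T\le(6en^2)^\beta\exp\Big(\sum_{c\in T}g_c\Big).\]
By Proposition~\ref{prop:bounded} and~\eqref{eq:tangent},
\[\E_T\big[H\,\Pi_T^\theta\big]\le6en^2K\exp\Big(\sum_ct_c\big(r_ce^{\theta g_c}-1\big)\Big).\]
Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[r_ce^{\theta g_c}-1\le(1+g_c)(1+\theta g_c+\theta^2g_c^2)-1+er''_c\le(1+\theta)g_c+2\theta g_c^2+er''_c.\]
Now $\ip tg\le2$ by~\eqref{eq:linear}, while $\theta\|g\|_t^2$ and $\ip t{r''}$ are $O(\ell)$ by~\eqref{eq:heavy} and~\eqref{eq:typical}. So $\E_T[H\Pi_T^\theta]\le e^{O(\ell)}$. By Markov's inequality there is a number $B=e^{O(\ell^2)}$, the same for all typical $\sigma$, with
\[\E_T\big[H\,\I\{\Pi_T>B\}\big]\le\eta/10.\]

Let $H^-$ be given by~\eqref{eq:second} with $\Pi_T$ replaced by $\min(\Pi_T,B^2/\Pi_T)$, and let $h^-=\E_TH^-$. Then $0\le h^-\le h\le e^2K$ everywhere, and $h-h^-\le\eta/10$ on typical assignments. By Step~1, the mean of $h-h^-$ lies in $[0,\eta/5]$ under both $\mu$ and $\Omega$.

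\emph{Step 4: approximation by shapes.} With the convention $0^{\mathrm i\omega}=0$, the function $\Pi_T^{\mathrm i\omega}$ is a shape, and
\[\min(\Pi_T,B^2/\Pi_T)=B\int_{-\infty}^\infty(\Pi_T/B)^{\mathrm i\omega}\frac{d\omega}{\pi(1+\omega^2)}.\]
So this factor is at most $B$ and has $*$-norm at most $B$. Apply Lemma~\ref{lem:psi} to the last factor of~\eqref{eq:second}, with $d=O(\ell^2)$ chosen so that $7KB(7/8)^d\le\eta/5$, and average over $T$. This produces a function $f$ with
\[|f-h^-|\le\eta/5\ \text{ everywhere},\qquad\|f\|_*\le KB(3n+1)^d=e^{O(\ell^3)}.\]
For large $C_0$, inequality~\eqref{eq:fool} gives $|\E_\Omega f-\E_\mu f|\le\eta/5$. Altogether, $|\E_\Omega h-\E_\mu h|\le4\eta/5$.
\end{proof}

\section{The recursive algorithm}\label{sec:algorithm}
\noindent The levels used in Section~\ref{sec:cut} are never computed. By Proposition~\ref{prop:list}, every cut yields a lower bound on $Z$, so it suffices to try all cuts and keep the best bound.

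\begin{algorithm}\label{alg:count}
If $n<4$ or $Z=0$, return $Z$. Otherwise, for every cut with $Z^*>0$ and every integer $k$ with $|k|\le Cn(b+\ell)$, where $C$ is a large absolute constant:
\begin{itemize}
\item[1.] Find $x$ in the box $[2^k,2^k\Lambda]^V$ for which $W(x)$ is at most $e$ times its minimum over the box.
\item[2.] Compute an admissible $\mu$ and a number $\hat W\in[W(x),2W(x)]$.
\item[3.] Construct the list $\Omega$ of Proposition~\ref{prop:list}. For each $\sigma\in\Omega$, estimate the two factors of $Z(\sigma)$ recursively with error $\eps/4$, and let $\hat Z(\sigma)$ be the product of the estimates.
\item[4.] Record the number $\E_\Omega[\hat Z(\sigma)/\mu(\sigma)]-\eta\hat W$.
\end{itemize}
Return the largest number recorded.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof is by induction on $n$. The conditions $Z=0$ and $Z^*>0$ are decided by a matching algorithm.

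\emph{Implementation.} Both $Q$ and $\partial_jQ$ are products of the partition functions of two instances with at most $7n/8$ columns, since differentiating in $z_j$ deletes column $j$. So recursive calls give $W(x)$ and all the $v_j$ to any required relative error. An error of order $1/n$ suffices for step~2.

For step~1, consider $\log W$ as a function of $(\log x_i)_{i\in V}$. It is convex, its partial derivatives are $a_i-1\in[-1,n]$, and the box has Euclidean diameter $O(\sqrt n\,\ell)$ in these coordinates. For a convex function with gradients of norm at most $\Gamma$ on a convex set of diameter $D$, projected gradient descent has error at most $\Gamma D/\sqrt N$ after $N$ steps~\cite[Section~3.1]{bub15}. An error of norm $\alpha$ in each gradient adds $O(\alpha D)$ to this bound. Hence $(n\ell)^{O(1)}$ recursive calls with relative error $(n\ell)^{-O(1)}$ suffice.

The points $x$ may be rounded to dyadic rationals with $O(\log(n\ell))$ significant bits. By homogeneity, the weights $z+y(x)$ can then be rescaled to integers with $O(n(b+\ell))$ bits.

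\emph{Correctness.} Every $x$ considered is balanced. Proposition~\ref{prop:list} therefore gives
\[\big|\E_\Omega[Z(\sigma)/\mu(\sigma)]-Z^*\big|\le\eta W(x).\]
Since $\hat Z(\sigma)\le Z(\sigma)$ and $\hat W\ge W(x)$, every recorded number is at most $Z^*\le Z$.

For the cut of Proposition~\ref{prop:good}, one of the boxes contains the vector constructed there. In that box, step~1 finds $x$ with $W(x)\le e^2(n+1)Z\le10nZ$. The number recorded is then at least
\[(1-\eps/4)^2Z^*-3\eta W(x)\ge(1-\eps/4)^3Z-\eps Z/4\ge(1-\eps)Z.\]

\emph{Running time.} Let $\ell_0=\log(nb/\eps)$ for the original input. Each call reduces the number of columns by a factor of at least $8/7$, so the recursion has depth $O(\log n)$. A call either divides the error parameter by $4$ or resets it to $(n\ell)^{-O(1)}$. Thus $\ell=O(\ell_0)$ in every call, and the weights always have $e^{O(\ell_0^2)}$ bits.

There are at most $n^4$ cuts, so each call makes at most $\exp(O(\ell_0^3\log^2\ell_0))$ further calls. The total number of calls is $\exp(O(\ell_0^4\log^2\ell_0))$. The length of each returned rational is at most a constant times the total length of the numbers from which it is formed, so the cost of the arithmetic obeys the same bound. This is $\exp(O(\ell_0^5))$.
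\end{proof}

\section{Conclusions and future work}\label{sec:future}
\noindent Almost-perfect sampling probabilities do not depend on the existence of a small Markov chain. They can be computed deterministically for every system of interval restrictions, including those on which the switch chain is exponentially slow.

The running time obtained here is quasi-polynomial, and the algorithm is not practical. Whether polynomial time is possible for all convex graphs is left open. A shorter list $\Omega$ would not be enough, since polynomial branching over $\log n$ levels still costs $n^{O(\log n)}$. The subproblems would have to share their work.

The hypothesis of one interval per row cannot be relaxed to two without solving the problem for all bipartite graphs. Given any such graph, replace each edge $f=(i,j)$ by a path $i,c_f,r_f,j$, where $c_f$ is a new column and $r_f$ a new row. This preserves the number of perfect matchings. If the columns $c_f$ adjacent to each old row are listed consecutively, every neighborhood is a union of at most two intervals.

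\section{Appendix}\label{sec:appendix}
\subsection{Proof of Lemma~\ref{lem:exchange}}
Let $k=n-|\mc C|-|\mc A|$. If $k<0$, both sides vanish. Otherwise add $k$ rows to $\mc C$, each joined to every column $j$ by an edge of weight $z_j$. Each partition function in the lemma becomes $1/k!$ times a weighted count of perfect matchings.

Take perfect matchings $M$ for $(\mc C,\mc A)$ and $M'$ for $(\mc C,\mc B)$. Start at the row $A$ and follow edges of $M$ and $M'$ alternately. Every column and every row of $\mc C$ meets one edge of each matching, so the path ends at a row $B\in\mc B$. Swapping the two matchings along the path gives perfect matchings for $(\mc C,\mc A-A+B)$ and $(\mc C,\mc B-B+A)$. The map preserves the product of the weights. It is injective, because the path can be recovered from the image.

\subsection{Proof of Lemma~\ref{lem:box}}
Let $q$ be a polynomial in one variable with nonnegative coefficients, either real-rooted or zero. The first claim is that some $s\in[\delta,1/\delta]$ satisfies
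\begin{equation}\label{eq:onevariable}
q(s)/s\le e\big(\delta q(\delta)+q'(\delta)\big).
\end{equation}
If $q(0)\le\delta q'(0)$, then $q(\delta)\le q(0)+\delta q'(\delta)\le2\delta q'(\delta)$, so $s=\delta$ works. Otherwise $q(0)>0$, and factoring $q$ gives $q(s)\le q(0)\exp(sq'(0)/q(0))$. Take $s=\min(1/\delta,q(0)/q'(0))$. Then $s\ge\delta$ and $q(s)/s\le e\max(\delta q(0),q'(0))$, which proves~\eqref{eq:onevariable}.

Let $P_0=P$, and obtain $P_i$ from $P_{i-1}$ by applying $\delta+\partial_i$ and setting $x_i=\delta$. Each $P_i$ has nonnegative coefficients and is stable or zero. Using~\eqref{eq:onevariable}, choose $x_m,x_{m-1},\ldots,x_1$ in turn so that
\[P_{i-1}(x_i,\ldots,x_m)/x_i\le eP_i(x_{i+1},\ldots,x_m).\]
Chaining these inequalities proves the lemma.

\subsection{Proof of Lemma~\ref{lem:chain}}
Match the rows in order. If some $d_i\le0$, then both sides of the identity vanish. Otherwise $d_s=1$ and $F=d_1\cdots d_s$.

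Put $X_i=p_i+\cdots+p_s$, and put $\lambda_i=\log(X_i/X_{i+1})$ for $i<s$. With $d_0=1$, exactly $d_i-d_{i-1}+1$ columns appear for the first time in $A_i$. Therefore
\[\prod_j\Big(\sum_{i:\,j\in A_i}p_i\Big)=\prod_{i=1}^sX_i^{d_i-d_{i-1}+1}=p_s\prod_{i<s}X_{i+1}e^{\lambda_id_i}.\]
Dividing $e^sF\prod_ip_i$ by this expression gives
\[e\prod_{i<s}(e^{\lambda_i}-1)\,d_i\,e^{1-\lambda_id_i}=\kappa\prod_{i<s}\psi(\lambda_id_i),\qquad\kappa=e\prod_{i<s}\frac{e^{\lambda_i}-1}{\lambda_i}.\]
Finally, $\kappa\le e\prod_{i<s}e^{\lambda_i}=eX_1/p_s$.

\subsection{Proof of Lemma~\ref{lem:psi}}
Write $u=1+y$ and put $\gamma(u)=1/(1+2y^2)$. The first claim is that
\begin{equation}\label{eq:compare}
\tfrac18(1-\gamma)\le1-\psi\le\tfrac32(1-\gamma).
\end{equation}
The upper bound follows from $1-\psi\le\min(1,y^2)$. For $y\ge0$, the inequality $e^y\ge1+y+y^2/2$ gives $1-\psi\ge y^2/(2+2y+y^2)$. For $y<0$, the inequality $\psi\le e^{-y^2/2}$ gives $1-\psi\ge y^2/(2+y^2)$. Both bounds are at least $y^2/(4+8y^2)=\frac18(1-\gamma)$.

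By~\eqref{eq:compare}, $|\psi-\gamma|\le\frac78(1-\gamma)$. Hence the polynomial
\[\prod_{l=1}^k\Big(\gamma(u_l)+w\big(\psi(u_l)-\gamma(u_l)\big)\Big)=\sum_jf_jw^j\]
has modulus at most $1$ on the complex disc $|w|\le8/7$. Cauchy's estimate gives $|f_j|\le(7/8)^j$. Setting $w=1$ shows that $f=f_0+\cdots+f_d$ is within $7(7/8)^d$ of $\prod_l\psi(u_l)$.

The function $\gamma$ is a translate of the characteristic function of a Laplace distribution, so $\|\gamma(u_l)\|_*\le1$. The Fourier transform of $\psi$ is $e/(1+\mathrm i\omega)^2$, so Fourier inversion gives $\|\psi(u_l)\|_*\le e/2$. Therefore $\|f_j\|_*\le\binom nj3^j$, and $\|f\|_*\le(3n+1)^d$.

\end{document}
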